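\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Poi}{\mathsf{Poi}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\eps}{\epsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\title{Group Testing with Fragment Readout for Topological Molecular Storage: A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In topological DNA storage, $k$ out of $n$ nicked registers are mixed in one pool, and the reader sees the fragments delimited by consecutive nicks. Group testing with a runlength constraint $d$ models this system using only the nick positions. We analyze the fragment readout itself and show that it reduces the number of nicking sites polynomially in $k$.
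Suppose that $k\to\infty$, that $k=n^{\theta+o(1)}$ with $0\le\theta<1$, and that $d/\sqrt k$ has a finite limit. Then exact recovery with vanishing error takes $(c+o(1))\sqrt k\ln n$ sites. We determine the optimal constant $c$ over all designs, both when fragments are counted and when they are only detected, and approach it with decoding in $O(n\log^2 n)$ operations. For example, with detection only, $d=o(\sqrt k)$ and $\theta\le0.42$, the answer is asymptotic to $\sqrt k\ln(n/k)/\sqrt{\pi^2/6+\ln4}$.
In the same regime, we find the threshold for approximate recovery for a class of noisy readouts that includes Poisson sampling of the fragments.
In the zero-error setting with counts, we determine the order of the number of sites for every $d$ and $k\le n/2$.
\end{abstract}

\section{Introduction}

Group testing, which goes back to Dorfman~\cite{Dor43}, asks how to find $k$ defective items among $n$ from tests on pools of items. In the non-adaptive version, every item is a column of a binary matrix with $t$ rows, and one observes the OR or the sum of the defective columns; see~\cite{AJS19} for a survey. Each row has two possible outcomes in the first case and $k+1$ in the second. Hence $t$ must be at least of order $k\log(n/k)$ and $k\log(n/k)/\log(k+1)$, respectively.

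The same question arises in DNA punch cards~\cite{Tab20}. Copies of a native DNA molecule, called registers, are nicked at some of $t$ predetermined sites, and several registers are stored in one well. To read the well, one separates the strands, sequences the resulting fragments, and aligns them to the known reference. Agarwal, Milenkovic, Pattabiraman and Ribeiro~\cite{AMPR20} modeled the identification of the mixture as group testing in which any two $1$'s of a column are separated by at least $d$ $0$'s. They pointed out that this is a simplification, since the readout also reveals distances between nicks of the same register and the multiplicities of the fragments.

We study the problem without this simplification. A rough count shows why the answer changes. There are about $t\ell$ possible fragments of length about $\ell$, whereas $k$ registers cut into such pieces produce about $kt/\ell$ fragments. The two numbers agree when $\ell\approx\sqrt k$. A register with $t$ sites should therefore support about $t\sqrt k$ informative tests. We prove this and find the exact constants. Long fragments use up more of a register than short ones, so the optimal designs mix a continuum of lengths and load each length differently.

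\subsection{Problem Setting and Basic Definitions}

A binary $t\times n$ matrix $M$ is \emph{$d$-runlength constrained} if any two $1$'s in a column have at least $d$ $0$'s between them. All matrices below satisfy this constraint. Rows are called \emph{sites}, and $1$'s are called \emph{nicks}.

A \emph{fragment} is a pair $f=(a,b)$ of sites with \emph{length} $|f|=b-a>d$. There are at most $t$ fragments of each length. Let $\cF_j$ be the set of pairs of consecutive nicks in column $j$. For a set $\cS\subseteq[n]$ of at most $k$ defectives, put $N_f=|\{j\in\cS:f\in\cF_j\}|$. Since the fragments of a column do not overlap,
\begin{equation}\label{eq:budget}
\sum_f|f|\,N_f\le kt.
\end{equation}
A \emph{readout} is a fixed channel $W$ from $\{0,1,2,\dots\}$ to a countable alphabet. The decoder observes $Y_f\sim W(\cdot\,|N_f)$ for every fragment $f$, independently given $M$ and $\cS$. The main cases are the \emph{Boolean} readout $Y_f=\min(N_f,1)$ and the \emph{quantitative} readout $Y_f=N_f$.

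\begin{defn}[Cumulative readout]
A readout is \emph{cumulative} if some Markov kernel $\Pi$ on its output alphabet satisfies $W(\cdot\,|i+1)=W(\cdot\,|i)\Pi$ for all $i\ge0$.
\end{defn}

Both main readouts are cumulative. So is any readout in which the copies of a fragment yield i.i.d.\ numbers of reads, an independent number of spurious reads is added, and the total is reported, possibly capped. This covers fragment loss and Poisson sampling at a fixed sequencing depth.

\subsubsection{The zero-error setting}
For the two main readouts, $M$ is a \emph{zero-error scheme} if distinct sets of at most $k$ columns produce distinct observations. Our bounds use
\[
D=\max(d,\sqrt k),\qquad \Lambda=\ln(2D^2/k).
\]

\subsubsection{The average-case setting}
Here $\cS$ is a uniformly random $k$-set, and $M$ may be random and independent of $\cS$. Every average-case statement assumes that, as $n\to\infty$,
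\begin{equation}\label{eq:regime}
k\to\infty,\qquad\frac{\ln k}{\ln n}\to\theta\in[0,1),\qquad\frac d{\sqrt k}\to\delta\in[0,\infty),\qquad t=\lfloor c\sqrt k\ln n\rfloor,
\end{equation}
where $c>0$ is a constant. An estimate $\hat\cS$ achieves \emph{exact recovery} if $\PP\{\hat\cS=\cS\}\to1$. It achieves \emph{approximate recovery} if $|\hat\cS\triangle\cS|/k\to0$ in probability. The \emph{threshold} for either task is the infimum of the constants $c$ for which some matrices and decoders achieve it.

We ignore the two end pieces of a register. They can be simulated by appending $d+1$ sites and a nick at each end, so observing them changes no threshold.

\begin{defn}[Profile]
A \emph{profile} is a nonnegative step function $\mu$ on $(\delta,\infty)$, with finitely many steps and bounded support, such that $\int x\mu(x)\,dx\le1$.
\end{defn}

The value $\mu(x)$ represents the mean multiplicity of a fragment of length $x\sqrt k$, and the constraint represents~\eqref{eq:budget}. Let $\phi(u)$ be the mutual information across $W$ for the input $\Poi(u)$. Put $\gamma(u)=-\ln(1-e^{-u})$ and $\psi(u)=u\gamma(u)$, with $\psi(0)=0$. Define
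\[
\Phi(\mu)=\int\phi(\mu(x))\,dx,\qquad\Psi(\mu)=\int\psi(\mu(x))\,dx,\qquad C_W(\delta)=\sup_\mu\Phi(\mu).
\]

\subsection{Related Work}

When only nick positions are observed, \cite{AMPR20} shows that the Boolean problem takes about $(d+k)\log n$ sites in the average case and $k(d+k)\log n$ sites with zero error, up to logarithmic factors. It also gives lower bounds for the quantitative problem. The zero-error constructions were improved and made efficient in~\cite{DDV22,DDRV24}. We know of no earlier analysis of the fragment readout. In graph-constrained group testing~\cite{CKMS12} the tests are paths, whereas here the items are paths and the tests are edges. Torn-paper coding~\cite{SV20} and the reconstruction of mixtures from compositions~\cite{GPM20} store information in the content of the pieces, whereas here it lies in the cut positions.

The closest work in technique is that of Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick~\cite{CGHL}, who found the sharp threshold for unconstrained non-adaptive group testing. We follow their plan of spatial coupling, sequential approximate decoding and a cleaning phase. That plan was also applied to noisy and threshold tests in~\cite{Noisy24,Thr26}. Their designs do not apply here, since the tests of an item must form a path and the number of tests is not the resource being spent. Our lower bound for exact Boolean recovery uses disguised items and positive correlation, as in~\cite{Ald19,CGHL,BPS}. We need it to hold for the \emph{same} profile as the entropy bound, and we obtain this from a direct variance estimate.

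\subsection{Our Contributions}

Our results are as follows.
\begin{itemize}
\item \emph{Sharp thresholds for exact recovery.} Under~\eqref{eq:regime}, the threshold is $(1-\theta)/C_W(\delta)$ for the quantitative readout and
\[
\inf_\mu\max\left\{\frac{1-\theta}{\Phi(\mu)},\frac\theta{\Psi(\mu)}\right\}
\]
for the Boolean readout. The lower bounds hold for all designs, and the decoders use $O(n\log^2n)$ operations (Theorem~\ref{thm:main}). For $\delta=0$, we find the Boolean threshold in closed form (Theorem~\ref{thm:eval}).

\item \emph{Noisy readouts.} Under~\eqref{eq:regime}, every cumulative readout has approximate recovery threshold $(1-\theta)/C_W(\delta)$. When $\theta=0$, this is also its exact recovery threshold.

\item \emph{Zero-error schemes.} For every $d$ and $k\le n/2$, the quantitative readout takes $\Theta(D+D\ln(n/k)/\Lambda)$ sites. For $d=O(\sqrt k)$ and $4\le k\le n^{1/3}$, the Boolean readout takes $k^{3/2}\ln n$ sites up to a factor $O(\log k)$ (Theorems~\ref{thm:zeub}, \ref{thm:zeq} and~\ref{thm:zeb}).
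\end{itemize}

In storage terms, a pool read through nick positions holds at most one bit per site, or $\log_2(k+1)$ bits with counts. For $d=o(\sqrt k)$ and $\theta\le0.42$, a pool read through fragments holds about $2.51\sqrt k$ bits per site, even without counts. Moreover, the runlength constraint starts to matter at $d\approx\sqrt k$, rather than at $d\approx k$ as in the Boolean model of~\cite{AMPR20}.

\subsection{Notation}

Entropy $H$, binary entropy $h$, mutual information $I$ and relative entropy $\KL$ are measured in nats. We write $x_+=\max(x,0)$, and $\nu(F)$ for the expectation of $F$ under $\nu$. ``With high probability'' (w.h.p.) means with probability tending to $1$. Operation counts assume that columns are stored as lists of nicks and that each $Y_f$ can be looked up in one step. Implied constants are absolute in the zero-error results. Elsewhere they may depend on all parameters that stay fixed as $n\to\infty$.

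\section{Probabilistic Construction of Fragment Schemes}

\subsection{The Zero-Error Setting}

Two nicks, each chosen among $m$ sites, determine one of $m^2$ fragments. We use this in place of the unary encoding of a symbol in the Kautz--Singleton concatenation~\cite{KS64}.

\begin{thm}\label{thm:zeub}
Let $1\le k\le n/2$ and $d\ge0$. There are zero-error schemes with $t=O(D+D\ln(n/k)/\Lambda)$ for the quantitative readout, and with $t=O(D+kD\ln(n/k)/\Lambda)$ for the Boolean readout.
\end{thm}
\begin{proof}
Let $m=\lceil8D\rceil$ and $q=m^2$. Take $B$ blocks, each consisting of $m$ sites, $d$ empty sites, $m$ sites and $d$ empty sites. Every column has one independent uniform nick in each run of $m$ sites. Thus $t=O(BD)$, and the fragment of a column inside a block is uniform among $q$ possibilities.

The inner fragments of a given column are all covered by $k$ other given columns with probability at most $(k/q)^B\le e^{-\Lambda B}$. There are at most $n\binom nk\le(en/k)^{2k}$ such choices. So for a suitable $B=O(1+k\ln(n/k)/\Lambda)$, some matrix has no column covered by $k$ others. The Boolean claim follows.

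If two distinct sets have the same counts, their symmetric difference is a set of $v\le2k$ columns in which no inner fragment occurs exactly once. In each block, at least $v/2$ of these columns then repeat the fragment of an earlier one. This has probability at most $2^v(v/q)^{v/2}$. The failure probability is therefore at most
\[
\sum_{v=1}^{2k}\left[\frac{en}v\left(\frac{4v}q\right)^{B/2}\right]^v.
\]
For $B\ge2$ the bracket is nondecreasing in $v$, so it is at most $(en/2k)e^{-\Lambda B/2}$. This is at most $1/3$ for a suitable $B=O(1+\ln(n/k)/\Lambda)$.
\end{proof}

\subsection{The Average-Case Setting}

Sharp constants require a design in which almost every fragment is informative. Fix a profile $\mu$ whose nonzero values $u_a$ are taken on finitely many disjoint intervals $I_a$. By subdividing the intervals and shortening them slightly, we can arrange that
\begin{equation}\label{eq:trim}
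\inf I_a>\delta,\qquad u_a|I_a|\in\mathbb Q,\qquad\sum_au_a|I_a|\sup I_a<1.
\end{equation}
This changes $\Phi(\mu)$ and $\Psi(\mu)$ arbitrarily little. Our hypotheses on these quantities are strict inequalities, so we assume~\eqref{eq:trim}.

The design has three large constant integer parameters $s,G,K$, chosen in this order. Put
\[
Q=G+s-1,\qquad r_a=\frac{KG}{Q}\cdot\frac{u_a|I_a|}s,\qquad R=s\sum_ar_a,\qquad T=\lceil K\sqrt k\rceil.
\]
We only use values of $K$ for which all $r_a$ are integers. For a \emph{color} $z\in[Q]$, the \emph{class} $(a,z)$ consists of the integers $\ell\in\sqrt kI_a$ with $\ell\equiv z\pmod Q$.

\medskip\hrule\smallskip
\noindent$\mathsf{RandArcs}(t,n,d,k,\mu,s,G,K)$
\smallskip\hrule\smallskip
\noindent Split the columns into $G$ groups whose sizes differ by at most one. Form $B=\lfloor t/(T+d)\rfloor$ blocks of $T$ sites, each followed by $d$ empty sites, and identify every block with $\mathbb Z_T$. Independently for each block and each column, say of group $g$:
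\begin{enumerate}
\item For every $a$ and every color $z\in\{g,\dots,g+s-1\}$, draw $r_a$ independent uniform lengths from class $(a,z)$. List them in a fixed order of the classes as $\ell_1,\dots,\ell_R$.
\item Draw an independent uniform $x\in\mathbb Z_T$.
\item Place nicks at $x,\ x+\ell_1,\ \dots,\ x+\ell_1+\dots+\ell_R$ modulo $T$.
\end{enumerate}
\hrule\medskip

Note that $B=(1+o(1))c\ln n/(K+\delta)$. By~\eqref{eq:trim}, the sum of the $\ell_i$ is at most a fixed fraction of $T$, which is less than $1$ and independent of $K$. For large $K$, the gap that closes the cycle is therefore longer than every length in every class. For large $n$, all these lengths exceed $d$. Hence the matrix is $d$-runlength constrained.

An \emph{arc} consists of a block, a starting point in $\mathbb Z_T$ and a length from some class. Each column has $R$ arcs per block. An arc is \emph{visible} if it does not wrap around the end of its block. A column has at most one invisible arc per block, and a visible arc is a fragment of column $j$ exactly when it is one of the arcs of $j$. For the analysis only, we also give each invisible arc $f$ its count $N_f$ and an output $Y_f\sim W(\cdot\,|N_f)$.

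Since $k\to\infty$, w.h.p.\ each group contains $(1+o(1))k/G$ defectives. We fix such a set $\cS$ for the rest of this section. Different blocks are then independent.

\begin{lem}\label{lem:poisson}
A column contains a given arc with probability $O(1/k)$. Fix at most $R$ distinct arcs in a block. For each of them, and each group that uses its color, count the defectives of that group containing the arc. Uniformly in the choice of arcs, these counts are within total variation $o(1)$ of independent Poisson variables, with mean $u_a/s$ for an arc of class $(a,z)$. The same holds if one defective is left out.
\end{lem}
\begin{proof}
A class contains $(1+o(1))\sqrt k|I_a|/Q$ lengths. The start of the $i$-th arc of a column is uniform and independent of its length. So a column that uses color $z$ contains a given arc of class $(a,z)$ with probability
\[
(1+o(1))\frac{r_aQ}{T\sqrt k|I_a|}=(1+o(1))\frac Gk\cdot\frac{u_a}s.
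\]
It contains two given arcs with probability $O(k^{-3/2})$, because the later one prescribes one more independent length. The indicator vector of one defective can thus be coupled with independent Poisson variables of the same means, with failure probability $O(k^{-3/2})$. Now sum over the defectives.
\end{proof}

The groups will be decoded in order. The next lemma shows that this loses almost no information. Fix $u>0$ and let $\lambda=u/s$. For independent $P\sim\Poi(i\lambda)$ and $U\sim\Poi(i'\lambda)$, let $\nu^0_{i,i'}$ and $\nu^1_{i,i'}$ be the laws of $(P,Y)$ when the input of $W$ is $P+U$ and $P+U+1$, respectively. Put $J_{i,i'}=\KL(\nu^1_{i,i'}\|\nu^0_{i,i'})\in[0,\infty]$.

\begin{lem}\label{lem:chain}
We have $\lambda\sum_{v=1}^sJ_{s-v,v}\ge\phi(u)-H(\Poi(\lambda))$. If $W$ is cumulative, then $J_{i,i'}$ is nonincreasing in both indices.
\end{lem}
\begin{proof}
Wu's modified logarithmic Sobolev inequality~\cite{Wu00} states that, for $X\sim\Poi(\lambda)$ and bounded $F>0$,
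\[
\EE[F(X)\ln F(X)]-\EE F(X)\ln\EE F(X)\le\lambda\,\EE\left[F(X+1)\ln\frac{F(X+1)}{F(X)}-F(X+1)+F(X)\right].
\]
It extends to $F\ge0$ by adding a constant that tends to zero.

Let the input of $W$ be $X_1+\dots+X_s$, with independent $X_i\sim\Poi(\lambda)$. Then $\phi(u)=\sum_iI(X_i;Y|X_1,\dots,X_{i-1})$. Condition on $X_1,\dots,X_{i-1}$, apply the inequality to the probability of $Y=y$ as a function of $X_i$, and sum over $y$. The linear terms cancel. After averaging, we find that the $i$-th summand is at most $\lambda J_{i,s-i}$. We use this for $i<s$, and bound the last summand by $H(X_s)$.

For the second claim, take an independent $X\sim\Poi(\lambda)$ and apply $\Pi$ to $Y$ exactly $X$ times. Under both hypotheses this increases $i'$ by one. If we also add $X$ to $P$, it increases $i$ instead. The claim follows from data processing.
\end{proof}

\begin{thm}\label{thm:approx}
Let $W$ be cumulative, and suppose that $c\Phi(\mu)>1-\theta$. For a suitable $s$, all large $G$, and all large admissible $K$, the design $\mathsf{RandArcs}$ admits approximate recovery in $O(n\log n)$ operations. If $\theta=0$, the recovery is exact.
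\end{thm}
\begin{proof}
Choose $\rho>0$ with $c\Phi(\mu)>1-\theta+7\rho$.

\emph{Scores.} Consider group $g$ and color $z=g+v-1$, where $v\in[s]$. This color is used by $i\le s-v$ groups before $g$, and by $i'\le v$ groups from $g$ onwards. Write $\nu^0_{g,a,z}$ and $\nu^1_{g,a,z}$ for the laws above with these indices and $u=u_a$.

Recall the variational formula $\KL(\nu^1\|\nu^0)=\sup\{\nu^1(\iota):\nu^0(e^\iota)\le1\}$. On a countable space, the supremum may be restricted to real functions $\iota$ that are constant outside a finite set. Since $H(\Poi(u_a/s))\to0$ as $s\to\infty$, Lemma~\ref{lem:chain} gives an $s$ and such functions $\iota_{g,a,z}$ with
\begin{equation}\label{eq:scores}
\nu^0_{g,a,z}(e^{\iota_{g,a,z}})\le1,\qquad c\sum_a\frac{u_a|I_a|}s\sum_{z=g}^{g+s-1}\nu^1_{g,a,z}(\iota_{g,a,z})>1-\theta+7\rho\quad\text{for all }g.
\end{equation}
The functions need only depend on $(a,i,i')$. Hence they are bounded in absolute value by a constant $\Gamma$ that does not depend on $G$ or $K$. Take $G$ and $K$ so large that, for large $n$,
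\begin{equation}\label{eq:GK}
\frac GQ\cdot\frac K{K+\delta}(1-\theta+7\rho)>1-\theta+6\rho,\qquad\Gamma B\le\rho\ln n.
\end{equation}

\emph{Decoder.} For $g=1,\dots,G$, let $\hat P_f$ be the number of accepted columns from earlier groups that contain the arc $f$. Accept a column of group $g$ if the sum of $\iota_{g,a,z}(\hat P_f,Y_f)$ over its visible arcs is at least $(1-\theta+3\rho)\ln n$. Here $(a,z)$ is the class of $f$. This takes $O(nB)$ operations in total.

Let $\tilde\sigma_j$ be the same sum over all arcs of column $j$. It differs from the decoder's sum by at most $\Gamma B\le\rho\ln n$. Let $\sigma_j$ be obtained from $\tilde\sigma_j$ by replacing $\hat P_f$ with $P_f$, the true number of defectives from earlier groups that contain $f$.

We show by induction that w.h.p.\ the decoder makes $o(k)$ errors in each group. Assume this for the groups before $g$. Then the set $\cD$ of arcs with $\hat P_f\ne P_f$ has size $o(kB)$ w.h.p.

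\emph{Defectives.} Let $j$ be a defective of group $g$. Given its arcs, Lemma~\ref{lem:poisson} shows that each pair $(P_f,Y_f)$ has a law close to the appropriate $\nu^1_{g,a,z}$. By~\eqref{eq:scores} and~\eqref{eq:GK}, $\EE\sigma_j\ge(1-\theta+6\rho)\ln n$. The $B=\Theta(\ln n)$ blocks contribute independent bounded terms. So Hoeffding's inequality gives a constant $\xi>0$ with
\begin{equation}\label{eq:fn}
\PP\{\sigma_j<(1-\theta+5\rho)\ln n\}\le n^{-\xi}.
\end{equation}
There are $O(kB)$ arcs, and each has $\EE N_f^2=O(1)$. Summing over the defectives of group $g$, we obtain w.h.p.
\[
\sum_j|\tilde\sigma_j-\sigma_j|\le2\Gamma\sum_{f\in\cD}N_f\le2\Gamma\Big(|\cD|\sum_{\text{arcs }f}N_f^2\Big)^{1/2}=o(kB).
\]
Hence only $o(k)$ of them have $|\tilde\sigma_j-\sigma_j|>\rho\ln n$. Together with~\eqref{eq:fn}, this shows that w.h.p.\ only $o(k)$ are rejected.

\emph{Non-defectives.} Condition on the defective columns, on all outputs, and on the columns of earlier groups. The non-defective columns of group $g$ retain their original distribution. For such a column $j$, the conditional expectations of $e^{\sigma_j}$ and $e^{\tilde\sigma_j}$ factor over the blocks, as $\prod_bZ_b$ and $\prod_b\tilde Z_b$. The factors do not depend on $j$.

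By the asymptotic independence in Lemma~\ref{lem:poisson} and by~\eqref{eq:scores}, $\EE Z_b\le1+o(1)$. The $Z_b$ are independent, so Markov's inequality gives $\prod_bZ_b\le n^{\rho/2}$ w.h.p. Let $\cD_b$ be the part of $\cD$ in block $b$. Column $j$ meets $\cD_b$ with conditional probability $O(|\cD_b|/k)$, and its score in one block is bounded. Thus $\tilde Z_b\le Z_b(1+O(|\cD_b|/k))$, and w.h.p.
\[
\prod_b\tilde Z_b\le n^{\rho/2}e^{O(|\cD|/k)}\le n^\rho.
\]
Acceptance requires $\tilde\sigma_j\ge(1-\theta+2\rho)\ln n$. By Markov's inequality, the conditional expected number of accepted non-defectives is then at most $n^{\theta-\rho}=o(k)$. This completes the induction.

If $\theta=0$, we run the same induction with the hypothesis that there are no errors, so that $\cD=\emptyset$. It goes through because $kn^{-\xi}\to0$ and $n^{\theta-\rho}\to0$.
\end{proof}

\subsection{From Approximate to Exact Recovery}

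We remove the remaining errors by expansion, as in~\cite{SS96,CGHL}.

\begin{lem}\label{lem:expand}
Fix the parameters of $\mathsf{RandArcs}$ and $\beta>0$. There is $\kappa>0$ such that w.h.p.\ the following holds for every set $\cX$ of at most $\kappa k$ columns. At most $|\cX|/2$ columns $j$ share an arc with $\cX\setminus\{j\}$ in $\beta B$ or more blocks.
\end{lem}
\begin{proof}
If $\cX$ violates the claim, take its union with $\lceil|\cX|/2\rceil$ such columns. We obtain a set of $v\le2\kappa k$ columns with at least $\beta Bv/3$ \emph{colliding} pairs $(j,b)$, meaning that $j$ shares an arc in block $b$ with another member of the set.

Fix a set of $v$ columns and expose them in order. Call $(j,b)$ \emph{late} if $j$ shares an arc in block $b$ with an earlier member. A colliding pair that is not late is the first owner of one of the $R$ arcs of some late pair. So a violation needs at least $\beta Bv/(3R+3)$ late pairs. Given the past, each pair is late with probability at most $C_0\kappa$, where $C_0$ does not depend on $\kappa$. The probability of a violation is thus at most
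\[
\sum_{v\ge1}n^v\,2^{Bv}(C_0\kappa)^{\beta Bv/(3R+3)}.
\]
Since $B=\Theta(\ln n)$, this tends to zero for a small enough constant $\kappa$.
\end{proof}

\begin{thm}\label{thm:exact}
Suppose that $c\Phi(\mu)>1-\theta$. For the quantitative readout, $\mathsf{RandArcs}$ with suitable parameters admits exact recovery in $O(n\log^2n)$ operations. The same holds for the Boolean readout if, in addition, $c\Psi(\mu)>\theta$.
\end{thm}
\begin{proof}
Start from the estimate $\hat\cS$ of Theorem~\ref{thm:approx}, and let $\cX=\hat\cS\triangle\cS$. We give a simultaneous update after which every misclassified column $j$ shares an arc with the old $\cX\setminus\{j\}$ in at least $\beta B$ blocks. By Lemma~\ref{lem:expand}, each update at least halves the number of errors. Hence $O(\log n)$ updates, each of cost $O(nB)$, suffice.

\emph{Quantitative readout.} Let $\hat N_f$ be the counts generated by $\hat\cS$. For each column, select one visible arc per block. Change the status of the column if $\hat N_f\ne N_f$ on at least half of the selected arcs. If $j\notin\cX$, each disagreement requires a member of $\cX$ on that arc. If $j\in\cX$, each agreement requires another member of $\cX$ on that arc. So the update has the required property with $\beta=1/2$.

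\emph{Boolean readout.} Call a block \emph{good} for a defective $j$ if it contains a visible arc of $j$ that belongs to no other defective. Every color is used by at most $s$ groups, and $s\sum_ar_a\gamma(u_a)=(KG/Q)\Psi(\mu)$. By Lemma~\ref{lem:poisson}, allowing for one invisible arc, a block fails to be good with probability at most
\[
p_0=2\exp\Big(\max_a\gamma(u_a)-\frac{KG}Q\Psi(\mu)\Big).
\]
For large $G$ and $K$, the hypothesis gives $p_0^B\le n^{-\theta-2\rho'}$ for some $\rho'>0$. For small $\beta>0$, the probability that $j$ has fewer than $2\beta B$ good blocks is then at most $e^{Bh(2\beta)}p_0^{(1-2\beta)B}\le n^{-\theta-\rho'}$. So w.h.p.\ every defective has at least $2\beta B$ good blocks.

The update accepts $j$ if and only if all its visible arcs are positive and, in at least $\beta B$ blocks, it has a visible arc that belongs to no other member of $\hat\cS$. A rejected defective meets $\hat\cS\setminus\cS$ in at least $\beta B$ of its good blocks. An accepted non-defective meets $\cS\setminus\hat\cS$ in at least $\beta B$ blocks. This is the required property.
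\end{proof}

\section{Lower Bounds for Fragment Schemes}

\subsection{The Zero-Error Setting}

The length budget alone shows that the quantitative scheme of Theorem~\ref{thm:zeub} has optimal order.

\begin{thm}\label{thm:zeq}
For $1\le k\le n/2$, every zero-error quantitative scheme has $t=\Omega(D+D\ln(n/k)/\Lambda)$.
\end{thm}
\begin{proof}
For any $\beta>0$, at most $e^{\beta kt}\prod_f(1-e^{-\beta|f|})^{-1}$ nonnegative integer vectors satisfy~\eqref{eq:budget}. Also $\gamma$ is decreasing, and $\int_x^\infty\gamma=\sum_{i\ge1}e^{-ix}/i^2\le2e^{-x}$. Therefore
\[
k\ln(n/k)\le\beta kt+t\sum_{\ell>d}\gamma(\beta\ell)\le\beta kt+\frac{2t}\beta e^{-\beta d}.
\]
Take $\beta=\Lambda/D$. Whether $D=d$ or $D=\sqrt k$, the right side is $O(kt\Lambda/D)$. Hence $t=\Omega(D\ln(n/k)/\Lambda)$. If $D=\sqrt k$, this bound is already $\Omega(D)$. Otherwise $t>d=D$, since some fragment must exist.
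\end{proof}

For the Boolean readout we adapt the method of private sets~\cite{DR82,Fur96,AMPR20}.

\begin{thm}\label{thm:zeb}
For $4\le k\le n/2$, every zero-error Boolean scheme has $t=\Omega(\min\{\sqrt n,\ kD\ln n/\ln D\})$.
\end{thm}
\begin{proof}
No $\cF_j$ is covered by $k-1$ other columns. Let $r=\lfloor(k-1)/3\rfloor$. Call a fragment short if its length is at most $\sqrt k$. There are at most $t\sqrt k$ short fragments. Select $r$ columns greedily, each covering as many new short fragments as possible. Every remaining column has at most $t\sqrt k/r$ uncovered short fragments. It also has at most $t/\sqrt k$ long fragments, and at most $t/(d+1)$ fragments in all. So it has at most $w=C_0t/D$ uncovered fragments, for an absolute constant $C_0$.

Divide the sites into at most $r$ windows of length at most $\lceil t/r\rceil$, and let $v=\lceil w/r\rceil$. The uncovered fragments of a remaining column split into at most $2r$ batches, each with at most $v$ fragments whose left endpoints share a window. Some batch is contained in no other column, since otherwise $3r\le k-1$ columns would cover this one. There must therefore be at least $n-r\ge n/2$ possible batches.

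If $v=1$, this gives $t^2\ge n/2$. Otherwise $v=\Theta(t/(kD))$, and the windows have length $O(vD)$. A batch is determined by its sets of left and right endpoints. All of these lie in its window, except possibly the last right endpoint. Hence $n/2\le rt\,(C_1D)^{2v}$ for an absolute constant $C_1$. As $rt=O(vD^5)$ and $D\ge2$, we conclude that $\ln n=O(v\ln D)$.
\end{proof}

\subsection{The Average-Case Setting}

By averaging, it suffices to consider deterministic matrices. We attach a profile to each of them. Let $n_f$ be the number of columns containing $f$, and let $u_f=\EE N_f=kn_f/n$. By~\eqref{eq:budget},
\begin{equation}\label{eq:meanbudget}
\sum_f|f|u_f\le kt.
\end{equation}
Assign to the fragments disjoint intervals $I_f\subseteq((|f|-1)/\sqrt k,|f|/\sqrt k]$, each of width $1/(t\sqrt k)$. Call $f$ \emph{omitted} if $I_f\not\subseteq(\delta,\infty)$. Since $d/\sqrt k\to\delta$, the omitted intervals have total length $o(1)$. Let $\mu_M$ equal $u_f$ on each of the other intervals and zero elsewhere. By~\eqref{eq:meanbudget}, $\mu_M$ is a profile.

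\begin{thm}\label{thm:info}
For any readout, a sequence of matrices that admits approximate recovery satisfies $c\Phi(\mu_M)\ge1-\theta-o(1)$.
\end{thm}
\begin{proof}
A set of $o(k)$ errors can be described with $o(k\ln n)$ nats. Fano's argument and the conditional independence of the outputs therefore give
\begin{equation}\label{eq:fano}
(1-\theta-o(1))k\ln n\le I(\cS;(Y_f)_f)\le\sum_fI(N_f;Y_f).
\end{equation}
Fix $\eta>0$ and a large constant $A$. Call $f$ \emph{exceptional} if it is omitted, or $|f|>A\sqrt k$, or $u_f>A$. Let $\mathcal U$ be the union of the intervals of the exceptional fragments. Comparison with a geometric distribution gives $H(N_f)\le\beta u_f+\gamma(\beta)$ for all $\beta>0$. Taking $\beta=\eta|f|/\sqrt k$ and using~\eqref{eq:meanbudget}, we get
\[
\sum_{f\text{ exceptional}}H(N_f)\le t\sqrt k\Big(\eta+\int_{\mathcal U}\gamma(\eta x)\,dx\Big).
\]
By~\eqref{eq:meanbudget}, the intervals with $u_f>A$ have total length at most $\sqrt{2/A}$. So $\mathcal U$ lies in the union of $(A-1,\infty)$ and a set of measure $\sqrt{2/A}+o(1)$. Since $\gamma$ is integrable, the last integral is at most $\eta$ for large $A$ and $n$.

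There are at most $At\sqrt k$ other fragments. For each of them, $N_f$ is hypergeometric with mean at most $A$. Since $k\to\infty$ and $k/n\to0$, its total variation distance $\eps$ from $\Poi(u_f)$ tends to zero uniformly. Write both laws as mixtures with a common component of weight $1-\eps$, and let $I_0$ be the mutual information of that component across $W$. Concavity gives $(1-\eps)I_0\le\phi(u_f)$. The other component of $N_f$ has mean at most $A/\eps$, and hence entropy at most $1+\ln(1+A/\eps)$. Conditioning on the component, we obtain
\[
I(N_f;Y_f)\le(1-\eps)I_0+\eps\big(1+\ln(1+A/\eps)\big)+h(\eps)\le\phi(u_f)+o(1).
\]
Thus the right side of~\eqref{eq:fano} is at most $t\sqrt k(\Phi(\mu_M)+2\eta+o(1))$. As $\eta$ was arbitrary, the theorem follows.
\end{proof}

Exact Boolean recovery imposes a second condition on the same profile. We use two standard facts about a random set $\mathcal R$ whose elements are included independently~\cite{BLM13}. Harris's inequality states that increasing events are positively correlated. The Efron--Stein inequality implies that every real function $Z$ satisfies
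\begin{equation}\label{eq:ES}
\mathrm{Var}\,Z(\mathcal R)\le\EE\sum_{y\in\mathcal R}\big(Z(\mathcal R)-Z(\mathcal R\setminus\{y\})\big)^2.
\end{equation}

\begin{thm}\label{thm:mask}
For the Boolean readout, a sequence of matrices that admits exact recovery satisfies $c\Psi(\mu_M)\ge\theta-o(1)$.
\end{thm}
\begin{proof}
Assume $\theta>0$ and put $L=\ln n$. Then $t^2=O(kL^2)=o(n)$ and $t\sqrt k=O(k\ln k)$. Suppose that the conclusion fails. Since $\psi$ is bounded, the omitted fragments are negligible. So for some $\eps\in(0,1/4)$, along a subsequence,
\[
\sum_f\psi(u_f)\le(1-4\eps)k\ln k.
\]

\emph{Many columns are easy to cover.} For $0<\eta\le1/8$, the identity $\gamma'(u)=-1/(e^u-1)$ gives
\[
u\gamma((1-4\eta)u)\le\psi(u)+\frac{4\eta u^2}{e^{u/2}-1}\le\psi(u)+32\eta\min(u,1).
\]
Splitting at length $\sqrt k$ and using~\eqref{eq:meanbudget}, we have $\sum_f\min(u_f,1)\le2t\sqrt k$. Define $\omega_j=\sum_{f\in\cF_j}\gamma((1-4\eta)u_f)$. For a small enough constant $\eta$,
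\[
\frac1n\sum_j\omega_j=\frac1k\sum_{f:\,u_f>0}u_f\gamma((1-4\eta)u_f)\le(1-3\eps)\ln k.
\]
By Markov's inequality, at least $2\eps n$ columns have $\omega_j\le(1-\eps)\ln k$. Discard those that contain a fragment with $n_f<1/\eta$. There are at most $t^2/\eta=o(n)$ of them. Call the rest \emph{candidates}.

\emph{Generating $\cS$ in stages.} Let $\cS_0$ and $\cS_1$ be independent sets that include each column independently, with probabilities $\eta k/n$ and $p=(1-3\eta)k/n$. W.h.p.\ their union has size at most $(1-\eta)k$. In that case, complete the union uniformly to a $k$-set $\cS$. Otherwise draw $\cS$ afresh. By symmetry, $\cS$ is uniform.

Call $f$ \emph{regular} if $|f|>\sqrt k/L^2$ and $u_f\le L^2$. Every column has at most $w=tL^2/\sqrt k=O(L^3)$ regular fragments. Only $O(k/L)$ fragments violate the length condition. Hence the expected number of columns with an irregular fragment not covered by $\cS_0$ is at most
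\[
\frac nk\sum_{f\text{ irregular}}u_fe^{-\eta u_f}\le\frac nk\Big(O(k/L)+t^2ke^{-\eta L^2}\Big)=o(n).
\]
Let $\cV$ be the set of candidates outside $\cS_0$ whose irregular fragments are all covered by $\cS_0$. W.h.p.\ $|\cV|\ge\eps n$. Fix such an $\cS_0$.

\emph{Many columns are in fact covered.} For $j\in\cV$, let $E_j$ be the event that $\cS_1\setminus\{j\}$ covers all regular fragments of $j$. Let $Z$ be the number of these events that occur. Each fragment of a candidate has $p(n_f-1)\ge(1-4\eta)u_f$. So Harris's inequality gives $\PP\{E_j\}\ge e^{-\omega_j}\ge k^{\eps-1}$, and
\[
\EE Z\ge\eps k^\eps\,n/k.
\]
Deleting $y$ from $\cS_1$ destroys $E_j$ only if $y$ is the unique member of $\cS_1\setminus\{j\}$ on some regular fragment of $j$. Each $y$ can destroy at most $wL^2n/k$ events, and each event that occurs can be destroyed by at most $w$ choices of $y$. By~\eqref{eq:ES},
\[
\mathrm{Var}\,Z\le w^2L^2\frac nk\,\EE Z=o\big((\EE Z)^2\big).
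\]
Let $\cC=\{j\in\cV\setminus\cS_1:E_j\text{ occurs}\}$. Since $E_j$ is independent of $\{j\in\cS_1\}$, we have $\EE(Z-|\cC|)=p\,\EE Z$. Thus w.h.p.\ $|\cC|\ge\EE Z/2\ge\eps k^\eps n/(2k)$.

\emph{Conclusion.} The last stage adds between $\eta k$ and $k$ uniformly chosen columns. So w.h.p.\ $\cS\cap\cC$ is neither empty nor all of $\cC$. Reveal $\cS_0$, $\cS_1$ and $\cS\setminus\cC$ to the decoder. These sets determine the Boolean observation, because $\cS_0\cup\cS_1$ covers every member of $\cC$. Given them, $\cS\cap\cC$ is uniform among the subsets of $\cC$ of its size, and there are at least $|\cC|$ such subsets. The success probability therefore tends to zero along the subsequence, a contradiction.
\end{proof}

\section{Sharp Thresholds}

The constructions and lower bounds now match.

\begin{thm}\label{thm:main}
Assume~\eqref{eq:regime}.
\begin{enumerate}
\item For every cumulative readout, the approximate recovery threshold is $(1-\theta)/C_W(\delta)$, interpreted as $\infty$ if $C_W(\delta)=0$. If $\theta=0$, this is also the exact recovery threshold.
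\item For the quantitative readout, the exact recovery threshold is $(1-\theta)/C_W(\delta)$.
\item For the Boolean readout, the exact recovery threshold is
\[
c^*(\theta,\delta)=\inf_{\mu\ne0}\max\left\{\frac{1-\theta}{\Phi(\mu)},\frac\theta{\Psi(\mu)}\right\}.
\]
\end{enumerate}
For every $c$ above the respective threshold, $O(n\log^2n)$ decoding operations suffice.
\end{thm}
\begin{proof}
The upper bounds are Theorems~\ref{thm:approx} and~\ref{thm:exact}. The lower bounds are Theorem~\ref{thm:info} and, for the last part, Theorem~\ref{thm:mask} applied to the same profiles $\mu_M$.
\end{proof}

It remains to evaluate the constants. With $l=\ln2$, put
\begin{align*}
V_{11}&=\tfrac{\pi^2}6+2l\approx3.0312,\\
V_{12}&=2l^2+4l-\tfrac54\zeta(3)\approx2.2309,\\
V_{22}&=\tfrac{\pi^2}3-4l^2+\tfrac83l^3-\tfrac12\zeta(3)\approx1.6551.
\end{align*}
Let $\theta_1=V_{12}/(V_{11}+V_{12})\approx0.424$ and $\theta_2=V_{22}/(V_{12}+V_{22})\approx0.426$.

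\begin{thm}\label{thm:eval}
For the Boolean and the quantitative readout,
\begin{equation}\label{eq:dual}
C_W(\delta)=\min_{\lambda>0}\left\{\lambda+\frac1{2\lambda}\int_0^\infty\big(\phi'(u)-\lambda\delta\big)_+^2\,du\right\},
\end{equation}
and this is strictly decreasing in $\delta$. At $\delta=0$, the Boolean value is $\sqrt{\pi^2/6+\ln4}$, and the quantitative value is
\[
\left(2\int_0^\infty\Big(\EE\ln\frac{\Poi(u)+1}u\Big)^2du\right)^{1/2}.
\]
Moreover,
\[
c^*(\theta,0)=\begin{cases}
(1-\theta)/\sqrt{V_{11}},&0\le\theta\le\theta_1,\\[4pt]
\sqrt{\dfrac{V_{22}(1-\theta)^2-2V_{12}\theta(1-\theta)+V_{11}\theta^2}{V_{11}V_{22}-V_{12}^2}},&\theta_1\le\theta\le\theta_2,\\[12pt]
\theta/\sqrt{V_{22}},&\theta_2\le\theta<1.
\end{cases}
\]
\end{thm}
\begin{proof}
We first check that $\phi'_+$ and $\psi'_+$ are nonincreasing and square integrable. For the quantitative readout, differentiating the Poisson entropy gives
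\[
\phi'(u)=\EE\ln\frac{\Poi(u)+1}u=\KL(\Poi(u)+1\,\|\,\Poi(u)).
\]
This is nonincreasing by data processing, and at most $\ln(1+1/u)$ by Jensen's inequality. For the Boolean readout, $\phi(u)=h(e^{-u})$ and $\phi'(u)=e^{-u}(\gamma(u)-u)$. This is positive and decreasing on $(0,l)$, and negative beyond $l$. Next, $\psi'(u)=\gamma(u)-u/(e^u-1)$ vanishes at $l$, and $\psi''$ has the sign of $(u-2)e^u+2$, which is negative on $(0,l]$. Since $\gamma$ is a decreasing involution fixing $l$, we have $\psi\circ\gamma=\psi$, so $\psi'\le0$ beyond $l$. All singularities at $0$ are logarithmic.

For a profile $\mu$, let $y(u)$ be the measure of $\{x:\mu(x)>u\}$. On a subset of $(\delta,\infty)$ of measure $y$, the integral of $x$ is at least $\delta y+y^2/2$. By Fubini's theorem,
\begin{equation}\label{eq:layer}
\int\Big(\delta y+\frac{y^2}2\Big)du\le1,\qquad\Phi(\mu)=\int y\phi'\,du,\qquad\Psi(\mu)=\int y\psi'\,du.
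\end{equation}
Conversely, every nonincreasing step function $y\ge0$ of bounded support that satisfies the constraint comes from a nonincreasing profile. Other nonincreasing $y\ge0$ can be approximated from below by such functions.

For $\lambda>0$, the expression $y\phi'-\lambda(\delta y+y^2/2)$ is maximized over $y\ge0$ by $y_\lambda=(\phi'/\lambda-\delta)_+$, with value $(\phi'-\lambda\delta)_+^2/(2\lambda)$. This proves the upper bound in~\eqref{eq:dual}. The function $y_\lambda$ is nonincreasing, and by continuity some $\lambda$ makes the constraint in~\eqref{eq:layer} tight. Equality follows. At that $\lambda$ the integral in~\eqref{eq:dual} is positive, and it strictly decreases when $\delta$ increases. For $\delta=0$, formula~\eqref{eq:dual} becomes $C_W(0)=\sqrt2\,\|\phi'_+\|_2$.

Now take the Boolean readout and $\delta=0$. Put $v_1=\sqrt2\,\phi'_+$, $v_2=\sqrt2\,\psi'_+$ and $v=cy/\sqrt2$. By~\eqref{eq:layer}, $c^*(\theta,0)$ is at least
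\[
\min\{\|v\|_2:\ \langle v,v_1\rangle\ge1-\theta,\ \langle v,v_2\rangle\ge\theta\}.
\]
The minimizer is a nonnegative combination of $v_1$ and $v_2$. It is therefore nonincreasing and supported in $(0,l]$, so equality holds. The three cases in the statement correspond to the first constraint, both constraints, or the second constraint being active, provided that $\langle v_i,v_j\rangle=V_{ij}$.

To verify this, let $m_i=\int_0^lu^i/(e^u-1)\,du$. The classical values of $\mathrm{Li}_2(1/2)$ and $\mathrm{Li}_3(1/2)$ give $m_1=\pi^2/12-l^2/2$ and $m_2=\zeta(3)/4-l^3/3$. Integration by parts and the substitutions $q=e^{-u}$ and $u\mapsto\gamma(u)$ give
\begin{align*}
\int_0^l(\phi')^2&=\int_{1/2}^1q\ln^2\frac q{1-q}\,dq=\frac{\pi^2}{12}+l,\\
\int_0^l(\psi')^2&=l^3+\int_0^l\frac{u^2\,du}{(e^u-1)^2}=l^3-l^2+2m_1-m_2,\\
\int_0^l\phi'\psi'&=l^2+2l+m_2-\int_l^\infty u\gamma(u)\,du=l^2+2l+\frac{l^3}2-\zeta(3)+\frac32m_2.
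\end{align*}
These equal $V_{11}/2$, $V_{22}/2$ and $V_{12}/2$.
\end{proof}

In unconstrained Boolean group testing, the single load $\ln2$ maximizes both $\phi$ and $\psi$, and the threshold has two phases~\cite{CGHL}. Under the length budget the two optimal profiles differ, which produces the narrow third phase above.

Two questions are left open. We do not determine the exact recovery threshold for noisy readouts when $\theta>0$. Also, our zero-error Boolean bounds differ by a factor of order $\log k$ when $d=O(\sqrt k)$ and $k\le n^{1/3}$, as do the classical bounds for disjunct matrices.

\begin{thebibliography}{99}
\bibitem{Dor43} R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, pp.~436--440, 1943.
\bibitem{AJS19} M.~Aldridge, O.~Johnson, and J.~Scarlett, ``Group testing: An information theory perspective,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~15, 2019.
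\bibitem{Tab20} S.~K. Tabatabaei \emph{et al.}, ``DNA punch cards for storing data on native DNA sequences via enzymatic nicking,'' \emph{Nat. Commun.}, vol.~11, art.~1742, 2020.
\bibitem{AMPR20} A.~Agarwal, O.~Milenkovic, S.~Pattabiraman, and J.~Ribeiro, ``Group testing with runlength constraints for topological molecular storage,'' in \emph{Proc. IEEE ISIT}, 2020, pp.~132--137; arXiv:2001.04577.
\bibitem{DDV22} S.~Della Fiore, M.~Dalai, and U.~Vaccaro, ``Achievable rates and algorithms for group testing with runlength constraints,'' in \emph{Proc. IEEE ITW}, 2022; arXiv:2208.14066.
\bibitem{DDRV24} M.~Dalai, S.~Della Fiore, A.~A. Rescigno, and U.~Vaccaro, ``An efficient algorithm for group testing with runlength constraints,'' arXiv:2409.03491, 2024.
\bibitem{CKMS12} M.~Cheraghchi, A.~Karbasi, S.~Mohajer, and V.~Saligrama, ``Graph-constrained group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~1, 2012.
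\bibitem{SV20} I.~Shomorony and A.~Vahid, ``Communicating over the torn-paper channel,'' arXiv:2005.12895, 2020.
\bibitem{GPM20} R.~Gabrys, S.~Pattabiraman, and O.~Milenkovic, ``Reconstructing mixtures of coded strings from prefix and suffix compositions,'' arXiv:2010.11116, 2020.
\bibitem{CGHL} A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth, and P.~Loick, ``Optimal group testing,'' in \emph{Proc. COLT}, 2020; arXiv:1911.02287.
\bibitem{Noisy24} A.~Coja-Oghlan, M.~Hahn-Klimroth, L.~Hintze, D.~Kaaser, L.~Krieg, M.~Rolvien, and O.~Scheftelowitsch, ``Noisy group testing via spatial coupling,'' arXiv:2402.02895, 2024.
\bibitem{Thr26} A.~Coja-Oghlan, R.~van der Hofstad, L.~Krieg, N.~M\"uller, C.~Riddlesden, and O.~Scheftelowitsch, ``Algorithms for threshold group testing,'' arXiv:2606.27127, 2026.
\bibitem{Ald19} M.~Aldridge, ``Individual testing is optimal for nonadaptive group testing in the linear regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~4, 2019.
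\bibitem{BPS} W.~H. Bay, E.~Price, and J.~Scarlett, ``Optimal non-adaptive probabilistic group testing in general sparsity regimes,'' arXiv:2006.01325, 2020.
\bibitem{KS64} W.~Kautz and R.~Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~10, pp.~363--377, 1964.
\bibitem{Wu00} L.~Wu, ``A new modified logarithmic Sobolev inequality for Poisson point processes and several applications,'' \emph{Probab. Theory Related Fields}, vol.~118, pp.~427--438, 2000.
\bibitem{SS96} M.~Sipser and D.~A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.
\bibitem{DR82} A.~G. D'yachkov and V.~V. Rykov, ``Bounds on the length of disjunctive codes,'' \emph{Probl. Peredachi Inf.}, vol.~18, no.~3, 1982.
\bibitem{Fur96} Z.~F\"uredi, ``On $r$-cover-free families,'' \emph{J. Combin. Theory Ser. A}, vol.~73, pp.~172--173, 1996.
\bibitem{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.
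\end{thebibliography}

\end{document}
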